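\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\renewcommand{\P}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\title{\textbf{The Sample Complexity of Fair Learning\\ with Locally Private Attributes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mozannar, Ohannessian and Srebro studied how to learn predictors satisfying equalized odds when individuals report their demographic group under local differential privacy. We determine the sample complexity of this problem up to absolute constants, jointly in all of its parameters, for $k$ groups and every hypothesis class of VC dimension at least $\max\{4,\log k\}$. We do so both for randomized response and for the best locally private protocol. The latter needs only one non-interactive report per person, and can use a factor of order $k^3$ fewer samples. For balanced groups and labels and $\epsilon\le1$, the discrimination guarantee improves from order $k^5/(\epsilon^2\sqrt n)$ to $k/(\epsilon\sqrt n)$, up to logarithms. Our error guarantee improves on the earlier one except at very small $\epsilon$, where we show that no learner can meet the earlier guarantees.
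\end{abstract}

\section{Introduction}

A lender who must show that its decisions treat demographic groups alike needs information about group membership, and applicants have good reasons to withhold it. Mozannar, Ohannessian and Srebro \cite{MOS} proposed a compromise. Each individual releases an $\epsilon$-locally private version $Z$ of her protected attribute $A$. From features $X$, labels $Y$ and these reports, the learner must build a predictor that satisfies equalized odds with respect to the true attribute.

Suppose there are $k$ groups, every label--group pair has probability at least $p$, and the hypothesis class has VC dimension $d$. Write $C_k=(k-2+e^\epsilon)/(e^\epsilon-1)$. For reports made by randomized response, the main theorem of \cite{MOS} states, up to logarithms, that a two-step procedure achieves
\begin{equation}\label{eq:old}
\text{discrimination}\lesssim\frac{kC_k^2}{p^2\sqrt n},\qquad
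\text{excess error}\lesssim\frac{C_k(\sqrt d+k)}{p^{5/2}\sqrt n}.
\end{equation}
The first bound is attractive because it does not involve $d$. Both bounds, however, deteriorate quickly with many or rare groups. It has been unclear how much of this is due to privacy, how much to randomized response, and how much to the analysis.

In this work we show that, for $d\ge\max\{4,\log k\}$, the number of samples needed for excess error $\alpha$ and discrimination $\beta$ with confidence $1-\delta$ is, up to absolute constants,
\begin{equation}\label{eq:main}
\frac{d+\log(1/\delta)}{\alpha^2}+\frac{\sigma^2\log(k/\delta)}{\beta^2}+\frac{\sigma^2d}{\max\{\beta,\alpha/\kappa\}^2},
\qquad
\sigma^2:=\frac{4\kappa}{p}\Big(1+\frac1{p(e^\epsilon-1)}\Big).
\end{equation}
Here $\kappa=C_k$ for randomized response and $\kappa=C_2$ for the best locally private protocol. The model is described in Section \ref{sec:problem}. The result has four parts.

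\begin{itemize}
\item We sharpen the analysis of auditing from private reports. Uniformly over the class, the part of the auditing error that grows with $d$ is bounded in Euclidean norm over all the groups together. (Section \ref{sec:audit})
\item We give a two-step learner with a closed-form correction step, and prove that it attains \eqref{eq:main}. The value $\kappa=C_2$ is attained with one unary-encoded report per person. (Sections \ref{sec:step1} and \ref{sec:step2})
\item We prove matching lower bounds. They allow improper learners and, for $\kappa=C_2$, arbitrary interaction. They also show that \eqref{eq:old} cannot hold when $\epsilon\ll\sqrt k\,p^{3/2}$. (Section \ref{sec:lower})
\item We determine the sample complexity when no report is available at prediction time. (Section \ref{sec:discussion})
\end{itemize}

Formula \eqref{eq:main} separates two costs of privacy. The factor $\sigma$ is the cost of measuring a disparity. The factor $\kappa$ is the cost, in accuracy, of removing a disparity that has already been measured.

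\section{Related Work}

Equalized odds and its enforcement by post-processing are due to \cite{HPS}. Woodworth et al.\ \cite{WGOS} placed post-processing after constrained risk minimization, and so obtained a discrimination bound free of the complexity of the class. Hou and Zhang \cite{HZ} study optimal trade-offs between risk and fairness, and the cost of group-blind prediction, when the true attribute is seen in training. Privacy with trusted data holders is considered in \cite{JKM} and, more recently, in \cite{XY}.

Learning with noisy attributes is studied in \cite{LZMV,AKM,WGN,CHKV}. Among these, Celis et al.\ \cite{CHKV} treat non-binary groups through denoised constraints, with a fairness guarantee that depends on the VC dimension. Ghoukasian and Asoodeh \cite{GA} optimize the local mechanism for a different objective, the dependence between the label and the reported attribute.

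The closest work is \cite{MOS}, and we know of no later improvement of its main theorem or matching lower bound. We keep its model, its inversion estimator and the two-step plan that it inherits from \cite{WGOS}. What we add is the uniform auditing bound, the correction step and the lower-bound construction. Several tools are borrowed. Unary encoding comes from \cite{DJW,EPK}, and we use the variant of \cite{WBLJ}. Its advantage over randomized response in frequency estimation is well known \cite{KBR,WBLJ}. To use it at prediction time we rely on a complex Riesz product, a classical device \cite{SZ}. Our information bound follows the contraction approach of \cite{DJW}, and it uses the product form of interactive transcripts, as in \cite{DR,JMNR}.

\section{Problem Formulation}\label{sec:problem}

Let $(X,Y,A)$ take values in $\mathcal X\times\{0,1\}\times[k]$, with $k\ge2$. We assume that $\P_{ya}:=\bP(Y=y,A=a)\ge p$ for all $y,a$, where $0<p\le1/(2k)$. A randomized predictor $\hat Y$ is identified with its probability $f$ of predicting $1$. We write
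\[
\err(f)=\bP(\hat Y\ne Y),\quad \gamma_{ya}(f)=\bP(\hat Y=1\mid Y=y,A=a),\quad
\disc(f)=\max_{y,a,b}|\gamma_{ya}(f)-\gamma_{yb}(f)|.
\]
In \cite{MOS} each group is compared with one reference group, which changes $\disc$ by a factor of at most two.

Let $\HC$ be a class of functions $\mathcal X\to\{0,1\}$ and $\Delta_\HC$ its convex hull. Let $\opt$ be the infimum of $\err(f)$ over $f\in\Delta_\HC$ with $\disc(f)=0$, with $\inf\emptyset=\infty$. Suprema over $\HC$ are assumed measurable, $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ and $\asymp$ hide absolute constants.

\begin{definition}
A predictor \emph{succeeds} on a distribution if $\err(f)\le\opt+\alpha$ and $\disc(f)\le\beta$. An \emph{$(\alpha,\beta,\delta)$-learner} is one whose output succeeds with probability at least $1-\delta$ on every distribution with $\min_{ya}\P_{ya}\ge p$.
\end{definition}

The learner sees i.i.d.\ examples $(X,Y,Z)$, where the report $Z\sim Q(\cdot\mid A)$ is independent of $(X,Y)$ given $A$. As in \cite{MOS}, the final predictor may use $X$ and $Z$. The mechanism is $\epsilon$-private if $Q(z\mid a)\le e^\epsilon Q(z\mid b)$ for all $z,a,b$. We use two such mechanisms, and attach to each a vector $W=W(Z)\in\bR^k$ and a number $\kappa\ge1$.

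\begin{definition}[Randomized response \cite{Warner}]
Here $Z\in[k]$ and $Q(z\mid a)=\bar\pi+\rho\,\bI\{z=a\}$, where $\bar\pi=1/(k-1+e^\epsilon)$ and $\rho=(e^\epsilon-1)\bar\pi$. Set $W_a=(\bI\{Z=a\}-\bar\pi)/\rho$ and $\kappa=C_k=(1-\bar\pi)/\rho$.
\end{definition}

\begin{definition}[Unary encoding \cite{WBLJ}]
Here $Z\in\{0,1\}^k$ has independent bits given $A$. Bit $Z_a$ has mean $1/2$ if $a=A$ and mean $q=1/(e^\epsilon+1)$ otherwise. Set $W_a=(Z_a-q)/(\frac12-q)$ and $\kappa=C_2=e^\epsilon/(e^\epsilon-1)$.
\end{definition}

Unary encoding is $\epsilon$-private because changing $A$ affects the laws of two bits, with likelihood ratio at most $\frac1{2q}\cdot2(1-q)=e^\epsilon$. Its $W_a$ takes the values $2\kappa$ and $-2(\kappa-1)$. For randomized response, $\|W\|^2=(1-2\bar\pi+k\bar\pi^2)/\rho^2$, so $\|W\|\le1/\rho\le2\kappa$. In both cases
\begin{equation}\label{eq:unbiased}
\bE[W_a\mid X,Y,A]=\bI\{A=a\},
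\end{equation}
and $\sigma$ is defined from $\kappa$ by \eqref{eq:main}. Our lower bound also covers the following much larger family.

\begin{definition}[General protocols]\label{def:general}
In an \emph{$\epsilon$-local protocol} the learner sees all pairs $(X_j,Y_j)$ and exchanges messages with the individuals, adaptively and possibly repeatedly. The messages of individual $j$ depend only on $A_j$, her own independent coins, the pairs, and the transcript so far. Transcripts range over a countable set. For every value of the pairs, changing one attribute changes the probability of each transcript by a factor of at most $e^\epsilon$.

The output is a function $f(x,a)$, the probability that a new individual with features $x$ and attribute $a$ receives the prediction $1$. Her privacy requires $f(x,a)\le e^\epsilon f(x,b)$ and $1-f(x,a)\le e^\epsilon(1-f(x,b))$ for all $x,a,b$. For this family we set $\kappa=C_2$.
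\end{definition}

\section{Auditing from Private Reports}\label{sec:audit}

Given a sample $S$ of size $n$ and $f:\mathcal X\to[0,1]$, we estimate $\gamma_{ya}(f)$ by
\[
\gamma^S_{ya}(f)=\frac{\sum_if(X_i)\bI\{Y_i=y\}W_a(Z_i)}{\sum_i\bI\{Y_i=y\}W_a(Z_i)}.
\]
For randomized response this is the inversion estimator of \cite{MOS}, written as a single ratio. Its error is governed by the vectors $\xi_y(f)\in\bR^k$ with coordinates
\[
\xi_{ya}(f)=\frac1{n\P_{ya}}\sum_if(X_i)\bI\{Y_i=y\}W_a(Z_i)-\gamma_{ya}(f).
\]
These are linear in $f$, and centered by \eqref{eq:unbiased}. Since $\gamma^S_{ya}(f)=(\gamma_{ya}(f)+\xi_{ya}(f))/(1+\xi_{ya}(1))$,
\begin{equation}\label{eq:ratio}
|\gamma^S_{ya}(f)-\gamma_{ya}(f)|\le2|\xi_{ya}(f)|+2|\xi_{ya}(1)|\qquad\text{whenever }|\xi_{ya}(1)|\le\tfrac12 .
\end{equation}
For a unit vector $u\in\bR^k$ let $V^{y,u}=\bI\{Y=y\}\sum_au_aW_a/\P_{ya}$. The first lemma identifies $\sigma$ as the noise level in every direction $u$. All omitted proofs are in Appendix \ref{app}.

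\begin{lemma}\label{lem:moment}
For either mechanism, $V=V^{y,u}$ satisfies $\bE V^2\le\sigma^2$, and $\bE e^{\lambda^2V^2}\le1+2\lambda^2\sigma^2$ for $0\le\lambda\le1/(8\sigma^2)$.
\end{lemma}

For the rest of this section, fix $\delta\in(0,1/2)$ and a number $\tau$ with
\begin{equation}\label{eq:tau}
\sigma\sqrt{\log(100k/\delta)/n}\le\tau\le1/10.
\end{equation}

\begin{lemma}\label{lem:fixed}
For a fixed $f:\mathcal X\to[0,1]$, with probability at least $1-\delta/25$, all $y,a$ satisfy $|\xi_{ya}(1)|\le5\tau$ and $|\gamma^S_{ya}(f)-\gamma_{ya}(f)|\le20\tau$.
\end{lemma}

To audit a whole class, let $\varsigma_i$ be independent uniform signs and define the plain and weighted Rademacher complexities
\[
\Rad_n(\HC)=\bE\sup_{h\in\HC}\Big|\frac1n\sum_i\varsigma_ih(X_i)\Big|,\qquad
r=2\sup_{y,\,\|u\|=1}\bE\sup_{h\in\HC}\Big|\frac1n\sum_i\varsigma_ih(X_i)V^{y,u}_i\Big|.
\]

\begin{lemma}\label{lem:uniform}
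If $r\le1/2$, then with probability at least $1-\delta/9$,
\[
\sum_{a=1}^k\big(|\xi_{ya}(f)|-16\tau\big)_+^2\le(4r)^2\qquad\text{for all }f\in\Delta_\HC,\ y\in\{0,1\}.
\]
Moreover, any class of VC dimension $d\ge1$ has $\Rad_n(\HC)\lesssim\sqrt{d/n}$ and $r\lesssim\sigma\sqrt{d/n}$.
\end{lemma}

A separate bound for each group would allow an error of order $r$ in all $k$ coordinates at once. Lemma \ref{lem:uniform} shows that a single predictor cannot overfit that much in every group. This saves a factor $\sqrt k$ in the correction step for unary encoding.

\section{Learning Fair Predictors at the Optimal Rate}\label{sec:learn}

The learner receives two independent samples $S_1,S_2$ of size $n$ each. Its only parameter is the target discrimination $\beta\le1$. In Sections \ref{sec:step1} and \ref{sec:step2} we put $\tau=\beta/400$ and assume \eqref{eq:tau}. We let $Y^*$ be any fixed member of $\Delta_\HC$ with $\disc(Y^*)=0$, for instance the most accurate one.

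\subsection{Step 1: Risk Minimization under Debiased Constraints}\label{sec:step1}

Let $\err^{S_1}$ be the empirical error, and define $\disc^{S_1}$ from the estimates $\gamma^{S_1}_{ya}$. The first step selects any $\hat f\in\Delta_\HC$ such that
\begin{equation}\label{eq:step1}
\disc^{S_1}(\hat f)\le\frac\beta8,\qquad
\err^{S_1}(\hat f)\le\inf\Big\{\err^{S_1}(f):f\in\Delta_\HC,\ \disc^{S_1}(f)\le\frac\beta{10}\Big\}+\frac1{\sqrt n}.
\end{equation}
This asks for an approximate solution of a linear program over $\Delta_\HC$, of the kind treated in \cite{ABDLW}. Let $m_y$ be the midpoint of the smallest and largest of the numbers $\gamma^{S_1}_{ya}(\hat f)$, $a\in[k]$, clipped to $[0,1]$. If no such $\hat f$ exists, or if an estimate in either step has a non-positive denominator, the procedure outputs the constant $0$.

\begin{lemma}\label{lem:step1}
With probability at least $1-2\delta/3$, both of the following hold.
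\begin{enumerate}
\item[(i)] If $Y^*$ exists, then step 1 finds $\hat f$, and $\err(\hat f)\le\err(Y^*)+4\Rad_n(\HC)+4\sqrt{\log(2/\delta)/n}$.
\item[(ii)] If step 1 finds $\hat f$ and $r\le1/2$, then $\sum_a(|\gamma_{ya}(\hat f)-m_y|-67\tau)_+^2\le(8r)^2$ for both $y$.
\end{enumerate}
\end{lemma}

\subsection{Step 2: Closed-Form Correction through $Z$}\label{sec:step2}

We would like to adjust the predictions in group $a$ by a prescribed amount $v_a$ while seeing only $Z$. The adjustment must be right on average. It must also be uniformly small, so that the result is still a probability. For unary encoding the natural choice $\langle v,W\rangle$ can be of order $\kappa\sqrt k\|v\|$. A nonlinear function does better.

\begin{proposition}\label{prop:decode}
For either mechanism and every $v\in\bR^k$, there is a function $g_v(Z)$, computable in $O(k)$ operations, with $\bE[g_v(Z)\mid A=a]=v_a$ for all $a$ and $|g_v|\le4\kappa\|v\|$.
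\end{proposition}
\begin{proof}
For randomized response take $g_v=\langle v,W\rangle$. For unary encoding take $g_0=0$, and for $v\ne0$ put $K=2\kappa\|v\|$ and
\[
g_v(Z)=K\,\mathrm{Im}\prod_{b=1}^k\Big(1+\mathrm i\,\frac{v_bW_b}{K}\Big).
\]
Given $A=a$ the factors are independent, so by \eqref{eq:unbiased} the product has mean $1+\mathrm iv_a/K$. Since $|W_b|\le2\kappa$, its modulus is at most $\exp(\sum_bv_b^2W_b^2/(2K^2))\le\sqrt e<2$.
\end{proof}

The second step estimates the disparities of $\hat f$ on $S_2$ and keeps the part that exceeds $\beta/4$:
\[
D_{ya}=\mathrm{sign}\big(\gamma^{S_2}_{ya}(\hat f)-m_y\big)\big(|\gamma^{S_2}_{ya}(\hat f)-m_y|-\beta/4\big)_+,\qquad
\Lambda=\max_y\|D_y\|,\qquad J=m_1-m_0 .
\]
If $\Lambda=0$ it outputs $\tilde f=\hat f$. If $\Lambda>0$ and $|J|\le16\kappa\Lambda$ it outputs the constant $\tilde f=m_0$. Otherwise it sets
\[
J_a=J+D_{1a}-D_{0a},\quad v_a=\frac J{J_a}-1,\quad v'_a=-\frac J{J_a}D_{0a},\quad
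\nu=\frac{16\kappa\Lambda}{|J|},\quad\omega=8\kappa\Lambda,
\]
and outputs
\begin{equation}\label{eq:correct}
\tilde f(x,z)=\frac{(1+g_v(z))\,\hat f(x)+(\nu-g_v(z))\,m_0+\omega+g_{v'}(z)}{1+\nu+2\omega}.
\end{equation}
The vector $v$ equalizes the gap between true and false positive rates, and $v'$ aligns the false positive rates. The terms $\nu$ and $\omega$ make room for these adjustments inside $[0,1]$.

\begin{lemma}\label{lem:step2}
The function $\tilde f$ takes values in $[0,1]$. If $|\gamma_{ya}(\hat f)-m_y-D_{ya}|\le\beta/2$ for all $y,a$, then
\[
\disc(\tilde f)\le\beta\qquad\text{and}\qquad\err(\tilde f)\le\err(\hat f)+(25\kappa\Lambda+\beta/2)\,\bI\{\Lambda>0\}.
\]
\end{lemma}

Combining the two steps gives our main upper bound.

\begin{theorem}\label{thm:upper}
Consider either mechanism, any class $\HC$, any distribution with $\min_{ya}\P_{ya}\ge p$, and $\delta\in(0,1/2)$. If $400\,\sigma\sqrt{\log(100k/\delta)/n}\le\beta\le1$, then with probability at least $1-\delta$,
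\begin{align*}
\disc(\tilde f)&\le\beta,\\
\err(\tilde f)&\le\err(Y^*)+4\Rad_n(\HC)+4\sqrt{\frac{\log(2/\delta)}n}+325\,\kappa\,r\;\bI\{r>\beta/250\}.
\end{align*}
The first bound holds even if no $Y^*$ exists. In particular, if $\HC$ has VC dimension $d\ge1$, the procedure is an $(\alpha,\beta,\delta)$-learner once $n$ exceeds an absolute constant times \eqref{eq:main}.
\end{theorem}
\begin{proof}[Proof sketch]
Since $\hat f$ is independent of $S_2$, Lemma \ref{lem:fixed} verifies the hypothesis of Lemma \ref{lem:step2} with no reference to $\HC$. Lemma \ref{lem:step1} gives $\Lambda\le8r$, and $\Lambda=0$ when $r\le\beta/250$. The details are in Appendix \ref{app:upper}.
\end{proof}

When $\beta\ge250r$, privacy does not enter the error bound at all. Any smaller admissible $\beta$ costs an additional error of order $\kappa r$. We show next that this jump is unavoidable.

\subsection{Matching Lower Bounds}\label{sec:lower}

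\begin{theorem}\label{thm:lower}
Let $\HC$ be any class of VC dimension $d\ge4$. Let $k\ge2$, $0<p\le1/(2k)$, $\epsilon>0$ and $0<\alpha,\beta,\delta\le1/250$. Consider an $(\alpha,\beta,\delta)$-learner that uses $N$ examples, and either randomized response ($\kappa=C_k$) or any $\epsilon$-local protocol ($\kappa=C_2$). Then
\[
N\gtrsim\frac{d+\log(1/\delta)}{\alpha^2}+\frac{\sigma^2(\min\{d,\log k\}+\log(1/\delta))}{\beta^2}+\frac{\sigma^2d}{\max\{\beta,\alpha/\kappa\}^2}.
\]
This holds even if the learner is told the probabilities $\P_{ya}$.
\end{theorem}
\begin{proof}[Proof sketch]
We describe the last term. Half of the population is easy, in that $X$ reveals $Y$. For the other half $Y$ is a fair coin given $X$. One group has a slightly smaller share of easy members, by a relative amount $\eta$. A hidden labeling of the difficult points compensates that group exactly and at no cost in error, but finding it takes order $\sigma^2d/\eta^2$ examples. A learner that has not found it must make deliberate mistakes on easy members of the other groups. Privacy prevents it from aiming these mistakes well, so closing a gap of order $\eta$ costs error of order $\kappa\eta$. The full proof is in Appendix \ref{app:lower}.
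\end{proof}

\begin{corollary}
For $d\ge\max\{4,\log k\}$ and $\alpha,\beta,\delta\le1/250$, the optimal sample complexity is \eqref{eq:main} up to absolute constants. This holds with $\kappa=C_k$ for randomized response, and with $\kappa=C_2$ over all $\epsilon$-local protocols, where unary encoding attains it.
\end{corollary}

For $4\le d<\log k$, the upper and lower bounds differ only through the $\log k$ in the middle term. We leave that case open.

\paragraph{Comparison with the earlier guarantee.}
Table \ref{tab} compares the bounds at the smallest $\beta$ allowed by Theorem \ref{thm:upper}. For every $\epsilon$, randomized response has
\[
\sigma^2=\frac{4C_k}p+\frac{4C_k(C_k-1)}{(k-1)p^2}\le\frac{8C_k^2}{kp^2}.
\]
So even with the same mechanism, our discrimination bound is smaller than \eqref{eq:old} by a factor of order at least $k^{3/2}C_k/p$, up to logarithms. Our error bound is smaller by a factor of order at least $\sqrt k/(C_kp^{3/2})$. This is a gain whenever $\epsilon\gg\sqrt k\,p^{3/2}$, a threshold that is always below $1/k$.

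\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
& $\sqrt n\times$ discrimination & $\sqrt n\times$ excess error\\
\midrule
Randomized response, as stated in \cite{MOS} & $k^3/(\epsilon^2p^2)$ & $k(\sqrt d+k)/(\epsilon p^{5/2})$\\
Randomized response, Theorem \ref{thm:upper} & $\sqrt k/(\epsilon p)$ & $k^{3/2}\sqrt d/(\epsilon^2p)$\\
Unary encoding, Theorem \ref{thm:upper} & $1/(\epsilon p)$ & $\sqrt d/(\epsilon^2p)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for $\epsilon\le1$, omitting constants and factors logarithmic in $k/\delta$.}\label{tab}
\end{table}

Below the threshold, no learner satisfies \eqref{eq:old}. To see this, fix $k$, $p$, $\epsilon\le1$ and $\delta=1/250$, and take first $d$ and then $n$ large. (The optimization parameter $B$ of \cite{MOS} may be taken as large as we like.) The first row of the table then gives an $(\alpha,\beta,\delta)$-learner with $\alpha,\beta\le1/250$ and $\beta\le\alpha/\kappa\asymp\sqrt{d/(np^5)}$. Since $\sigma^2\asymp k/(\epsilon p)^2$, Theorem \ref{thm:lower} forces $n\gtrsim nkp^3/\epsilon^2$. This is false when $\epsilon$ is below a small constant times $\sqrt k\,p^{3/2}$.

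The discrepancy comes from one step in the proof of \cite[Theorem 1]{MOS}. That step uses Lemma 4 of \cite{WGOS}, by which a predictor $\hat Y$ can be made fair at a cost of $\disc(\hat Y)$ in error. The lemma concerns predictors derived from $(\hat Y,A)$, and it is applied to predictors derived from $(\hat Y,Z)$. The factor $\kappa$ is the price of that difference.

\section{Discussion and Extensions}\label{sec:discussion}

\paragraph{Prediction without a report.}
Can discrimination be made independent of $d$ when new individuals report nothing? A similar question is raised for missing attributes in \cite[Section 6]{MOS}, and \cite{WGOS} show that constrained risk minimization alone does not achieve this. In the present model no learner does.

\begin{proposition}\label{prop:blind}
In the setting of Theorem \ref{thm:lower}, let $d\ge\log k$ and require the output to be a function of $X$ alone. The optimal sample complexity is then of order $(d+\log(1/\delta))(\alpha^{-2}+\sigma^2\beta^{-2})$.
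\end{proposition}

Comparing with \eqref{eq:main}, a report at prediction time can improve the order of the sample complexity only when $\beta\ll\alpha/\kappa$.

\paragraph{Choice of mechanism.}
For $\epsilon\le1$, replacing randomized response by unary encoding divides $\sigma^2$ by order $k$ and $\sigma^2\kappa^2$ by order $k^3$. The first gain is the familiar one from frequency estimation. The further factor $k^2$ arises at prediction time, from Lemma \ref{lem:uniform} and Proposition \ref{prop:decode} together. The report depends on neither the class nor the task. An individual can therefore release it once, and no downstream learner could save more than a constant factor in \eqref{eq:main} by questioning her afresh at the same privacy level.

\section{Conclusion}

We characterized the number of samples needed to learn under equalized odds from locally private attributes. Privacy makes disparities harder to measure and more expensive to correct, and a single unary-encoded report is optimal in both respects. Our lower bound uses the two constraints of equalized odds together. It would be interesting to know whether correction is cheaper for demographic parity or equal opportunity.

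\appendix
\section{Deferred Proofs}\label{app}

\subsection{Section \ref{sec:audit}}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Put $v_a=u_a/\P_{ya}$, so that $V=\bI\{Y=y\}\langle v,W\rangle$ and $\|v\|\le1/p$. Put $M=2\kappa/p$. Then $M\le\sigma^2$, so $\lambda M\le1/8$.

\emph{Randomized response.} Given $A=a$, the variable $\langle v,W\rangle$ has mean $v_a$ and differs from $v_Z/\rho$ by a constant. Hence
\[
\bE[\langle v,W\rangle^2\mid A=a]\le v_a^2+\frac{\bar\pi\|v\|^2+\rho v_a^2}{\rho^2}\le\frac{\bar\pi\|v\|^2}{\rho^2}+\frac{2v_a^2}\rho .
\]
Multiply by $\P_{ya}$ and sum over $a$. Using $\bar\pi/\rho=1/(e^\epsilon-1)$ and $1/\rho\le2\kappa$, we get $\bE V^2\le\bar\pi/(\rho p)^2+2/(\rho p)\le\sigma^2$. Also $|V|\le M$, so the second claim follows from $e^t\le1+2t$ on $[0,1]$.

\emph{Unary encoding.} A direct computation gives $\bE[W_b^2\mid A]=4\kappa(\kappa-1)+2\,\bI\{A=b\}$. Given $A=a$ and $Y=y$, the terms $T_b=v_bW_b$ are independent, satisfy $|T_b|\le M|u_b|$, and are centered for $b\ne a$. All cross terms in $\bE V^2$ therefore vanish. Since $\kappa-1=1/(e^\epsilon-1)$,
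\[
\bE V^2\le\sum_bu_b^2\,\frac{4\kappa(\kappa-1)+2\P_{yb}}{\P_{yb}^2}\le\sigma^2 .
\]
For the second claim, keep the conditioning and add the terms one at a time, starting with $T_a$. At a given stage let $U$ be the current sum, $U'$ the same sum with $T_a$ left out, and $T$ the next term. Then $|U|+|T|\le|U'|+2M$. The function $\phi(t)=e^{\lambda^2t^2}$ has $\phi''(t)\le2\lambda^2e^{3\lambda^2t^2}$, so Taylor's theorem gives
\[
\phi(U+T)-\phi(U)\le\phi'(U)T+\lambda^2T^2\exp\big(6\lambda^2U'^2+24\lambda^2M^2\big).
\]
The linear term has mean zero. At the first stage this is because $\phi'(0)=0$, and afterwards because $T$ is centered and independent of $U$.

By Hoeffding's lemma $\bE e^{tU'}\le e^{t^2M^2/2}$ for all $t$. Averaging over $t\sim\mathcal N(0,12\lambda^2)$ gives $\bE e^{6\lambda^2U'^2}\le(1-12\lambda^2M^2)^{-1/2}$. The exponential factor in the display is thus independent of $T$ and has mean at most $e^{3/8}(13/16)^{-1/2}<2$. Summing over the stages,
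\[
\bE[\phi(V)\mid A=a,Y=y]\le1+2\lambda^2\,\bE[V^2\mid A=a,Y=y].
\]
As $V=0$ when $Y\neq y$, averaging completes the proof.
\end{proof}

The next lemma uses the symmetrized martingale argument of \cite{Kon}.

\begin{lemma}\label{lem:conc}
Let $\mathcal G$ be a class of functions $\mathcal X\to[0,1]$, let $u$ be a unit vector, and let $\Phi=\sup_{g\in\mathcal G}|\langle u,\xi_y(g)\rangle|$. Then $\bP(\Phi>\bE\Phi+t)\le\exp(-nt^2/(16\sigma^2))$ for $0\le t\le1$.
\end{lemma}
\begin{proof}
We have $\langle u,\xi_y(g)\rangle=\frac1n\sum_ig(X_i)V_i-\bE[g(X)V]$. Replacing example $i$ by an independent copy therefore changes $n\Phi$ by at most $|V_i|+|V_i'|$. Let $G_i$ be the $i$th increment of the Doob martingale of $n\Phi$. For $0\le\lambda\le1/(8\sigma^2)$, Jensen's inequality and the symmetry between the two copies give
\[
\bE[e^{\lambda G_i}\mid\text{examples }1,\dots,i-1]\le\bE\cosh\big(\lambda(|V_i|+|V_i'|)\big)\le\bE e^{\lambda^2V_i^2+\lambda^2V_i'^2}\le e^{4\lambda^2\sigma^2},
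\]
where the last step is Lemma \ref{lem:moment}. Hence $\bP(\Phi>\bE\Phi+t)\le\exp(4n\lambda^2\sigma^2-n\lambda t)$. Take $\lambda=t/(8\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Apply Lemma \ref{lem:conc} with $\mathcal G=\{f\}$ or $\mathcal G=\{1\}$, a coordinate vector $u$, and $t=4\tau$. Here $\bE\Phi\le\sigma/\sqrt n\le\tau$. So each of the $4k$ quantities $|\xi_{ya}(f)|$, $|\xi_{ya}(1)|$ exceeds $5\tau$ with probability at most $e^{-n\tau^2/\sigma^2}\le\delta/(100k)$. A union bound and \eqref{eq:ratio} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
Let $s_0=\lfloor1/(16\tau^2)\rfloor$, so that $s_0\ge1/(32\tau^2)$. For each set $I\subseteq[k]$ of size $1\le s\le s_0$, fix a $\frac12$-net of the unit sphere of $\bR^I$ with at most $5^s$ points. For each $y$ and each net point $u$, apply Lemma \ref{lem:conc} with $\mathcal G=\HC$ and $t=4\tau\sqrt s\le1$. Symmetrization gives $\bE\Phi\le r$. The total failure probability is at most
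\[
\sum_{s\ge1}2(5k)^s\Big(\frac\delta{100k}\Big)^s\le\frac\delta9 .
\]
The norm of a vector is at most twice its largest inner product with a net point. Outside the failure event we therefore have
\begin{equation}\label{eq:subset}
\Big(\sum_{a\in I}\xi_{ya}(h)^2\Big)^{1/2}\le2r+8\tau\sqrt{|I|}\qquad\text{for all }h\in\HC,\ y,\text{ and }|I|\le s_0 .
\end{equation}
Fix $h$ and $y$, and let $I^*=\{a:|\xi_{ya}(h)|>16\tau\}$. For $I\subseteq I^*$ with $|I|\le s_0$, the left side of \eqref{eq:subset} is at least $16\tau\sqrt{|I|}$. This gives $\tau\sqrt{|I|}\le r/4\le1/8$. Since $\tau\sqrt{s_0}>1/8$, we must have $|I^*|<s_0$. We may thus take $I=I^*$, and the right side of \eqref{eq:subset} is then at most $4r$. This proves the inequality for $h\in\HC$. It extends to $\Delta_\HC$ because its left side is convex in $f$.

For the last claim we use Haussler's bound: under any probability measure, the $L_2$ covering number of $\HC$ at scale $t\in(0,1)$ is at most $(2/t)^{O(d)}$ \cite[Theorem 2.6.4]{VW}. Condition on the sample and apply it to the measure with weights proportional to $V_i^2$ on the points $X_i$. Dudley's entropy integral \cite[Corollary 2.2.8]{VW} then gives
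\[
\bE_\varsigma\sup_h\Big|\sum_i\varsigma_ih(X_i)V_i\Big|\lesssim\Big(d\sum_iV_i^2\Big)^{1/2}.
\]
Taking expectations and using $\bE V^2\le\sigma^2$ bounds $r$. Replacing $V_i$ by $1$ bounds $\Rad_n(\HC)$.
\end{proof}

\subsection{Section \ref{sec:learn}}

\subsubsection{Guarantees for the Two Steps}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:step1}]
Note that $\err(f)=\bE[Y+(1-2Y)f(X)]$. Let $\Psi$ be the supremum over $h\in\HC$ of the absolute difference between the empirical and true means of $(1-2Y)h(X)$. By symmetrization and McDiarmid's inequality, $\Psi\le2\Rad_n(\HC)+\sqrt{2\log(2/\delta)/n}$ with probability at least $1-\delta/2$.

Intersect this event with that of Lemma \ref{lem:fixed} for $Y^*$ (or for the constant $1$ if there is no $Y^*$) and, if $r\le1/2$, with that of Lemma \ref{lem:uniform}. The failure probability is at most $\delta/2+\delta/25+\delta/9\le2\delta/3$. On the intersection all denominators for $S_1$ are positive.

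(i) We have $\disc^{S_1}(Y^*)\le40\tau=\beta/10$. So $\hat f$ exists, and \eqref{eq:step1} gives $\err(\hat f)\le\err(Y^*)+2\Psi+n^{-1/2}$. This implies the claim, since $\log(2/\delta)\ge\log4$.

(ii) Each $\gamma^{S_1}_{ya}(\hat f)$ is within $\beta/16=25\tau$ of the midpoint. Clipping the midpoint does not increase its distance to $\gamma_{ya}(\hat f)\in[0,1]$. By \eqref{eq:ratio},
\[
|\gamma_{ya}(\hat f)-m_y|\le35\tau+2|\xi_{ya}(\hat f)|\le67\tau+2\big(|\xi_{ya}(\hat f)|-16\tau\big)_+ .
\]
Now apply Lemma \ref{lem:uniform}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step2}]
Write $\gamma_{ya}(\hat f)=m_y+D_{ya}+R_{ya}$. The hypothesis is $|R_{ya}|\le\beta/2$. We use the inequality $\err(\tilde f)-\err(\hat f)\le\max_{ya}|\gamma_{ya}(\tilde f)-\gamma_{ya}(\hat f)|$.

If $\Lambda=0$ the claims are immediate. If $\tilde f$ is the constant $m_0$, then $\disc(\tilde f)=0$ and $|m_0-\gamma_{ya}(\hat f)|\le|J|+\Lambda+\beta/2\le17\kappa\Lambda+\beta/2$.

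In the remaining case $\nu<1$ and $|J_a|\ge|J|-2\Lambda\ge|J|/2$. Since $v_a=(D_{0a}-D_{1a})/J_a$, we get $\|v\|\le4\Lambda/|J|$. Likewise $\|v'\|\le2\Lambda$. Proposition \ref{prop:decode} gives $|g_v|\le\nu$ and $|g_{v'}|\le\omega$. Hence the numerator of \eqref{eq:correct} lies in $[0,1+\nu+2\omega]$, and $\tilde f$ lies in $[0,1]$.

Given $Y=y$ and $A=a$, the report is independent of $X$. The conditional mean of the numerator is therefore
\[
(1+v_a)\big(\gamma_{ya}(\hat f)-m_0-D_{0a}\big)+m_0+\nu m_0+\omega .
\]
Now $\gamma_{ya}(\hat f)-m_0-D_{0a}=yJ_a+R_{ya}$ and $(1+v_a)J_a=J$. Thus
\[
\gamma_{ya}(\tilde f)=t_y+s_aR_{ya},\qquad t_y=\frac{m_y+\nu m_0+\omega}{1+\nu+2\omega},\qquad s_a=\frac{1+v_a}{1+\nu+2\omega}.
\]
We have $s_a\in[0,1]$ because $|v_a|\le\nu<1$. Since $t_y$ does not depend on $a$, it follows that $\disc(\tilde f)\le\beta$. Finally $|t_y-m_y|\le\nu|J|+\omega=24\kappa\Lambda$, so
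\[
|\gamma_{ya}(\tilde f)-\gamma_{ya}(\hat f)|\le24\kappa\Lambda+|D_{ya}|+(1-s_a)|R_{ya}|\le25\kappa\Lambda+\beta/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The number $\tau=\beta/400$ satisfies \eqref{eq:tau}. If step 1 fails, the output is constant and has no discrimination. Otherwise, condition on $S_1$ and apply Lemma \ref{lem:fixed} to $\hat f$ and $S_2$. Except with probability $\delta/25$, the denominators are positive and $|\gamma^{S_2}_{ya}(\hat f)-\gamma_{ya}(\hat f)|\le20\tau$ for all $y,a$. Since $\beta/4=100\tau$, this gives
\[
|\gamma_{ya}(\hat f)-m_y-D_{ya}|\le120\tau\le\beta/2,\qquad
|D_{ya}|\le\big(|\gamma_{ya}(\hat f)-m_y|-80\tau\big)_+ .
\]
By the first inequality Lemma \ref{lem:step2} applies, and $\disc(\tilde f)\le\beta$.

If $r>1/2$ the error bound exceeds $1$ and there is nothing more to prove. Otherwise, work also on the event of Lemma \ref{lem:step1}. The total failure probability is below $\delta$. Part (ii) of that lemma and the second inequality above give $\Lambda\le8r$ and $|D_{ya}|\le(8r-13\tau)_+$. If $r\le\beta/250$, then $8r\le13\tau$ and $\Lambda=0$. If $r>\beta/250$, then $25\kappa\Lambda+\beta/2\le200\kappa r+125r\le325\kappa r$. The error bound follows from Lemmas \ref{lem:step1}(i) and \ref{lem:step2}.

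For the last statement, if $\opt<\infty$ choose $Y^*$ with $\err(Y^*)\le\opt+\alpha/4$. Let $n$ be at least a large constant times \eqref{eq:main}. Then the condition on $\beta$ holds, and by Lemma \ref{lem:uniform},
\[
4\Rad_n(\HC)+4\sqrt{\log(2/\delta)/n}\le\alpha/4,\qquad r\le\max\{\beta,\alpha/\kappa\}/1000 .
\]
So either $r\le\beta/250$ or $325\kappa r\le\alpha/2$.
\end{proof}

\subsubsection{Lower Bounds}\label{app:lower}

We first bound the information available to the learner. Let $\mathbf e_a$ denote the coordinate vectors of $\bR^k$.

\begin{lemma}\label{lem:kl}
Let two distributions have the same law of $(X,Y)$, and let $u(x,y),u'(x,y)\in[p,1]^k$ be their conditional laws of $A$. Suppose that $u-u'=t(x,y)(\mathbf e_i-\mathbf e_k)$ for some $i<k$, with $|t|\le4p\eta$. In either setting of Theorem \ref{thm:lower}, the KL divergence between the two laws of the learner's output is at most $256N\eta^2/\sigma^2$.
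\end{lemma}
\begin{proof}
By data processing and the chain rule, it suffices to bound the divergence of the transcripts for each value of the pairs $(X_j,Y_j)_{j\le N}$. Given the pairs, the attributes are independent. For one attribute sent through a channel $Q$, bounding KL by $\chi^2$ gives
\[
\KL(uQ\,\|\,u'Q)\le t^2\,\Xi,\qquad\Xi=\sum_z\frac{(Q(z\mid i)-Q(z\mid k))^2}{(u'Q)(z)} .
\]
We show that $\Xi\le16/(\sigma p)^2$, so that this divergence is at most $256\eta^2/\sigma^2$.

For randomized response, $\rho\le1/\kappa$ gives
\[
\Xi\le\frac{2\rho^2}{\bar\pi+\rho p}=\frac{2\rho}{p+1/(e^\epsilon-1)}\le\frac8{\sigma^2p^2}.
\]
The reports are independent, so the lemma follows in this case.

For an arbitrary $\epsilon$-private channel, let $M(z)=\max\{Q(z\mid i),Q(z\mid k)\}$, so that $\sum_zM(z)\le2$. We have $|Q(z\mid i)-Q(z\mid k)|\le(1-e^{-\epsilon})M(z)=M(z)/\kappa$ and $(u'Q)(z)\ge\max\{p,e^{-\epsilon}\}M(z)$. Since $\sigma^2p^2=4\kappa(p+\kappa e^{-\epsilon})$,
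\[
\Xi\le\frac4{\kappa^2(p+e^{-\epsilon})}\le\frac{16}{\sigma^2p^2}.
\]

It remains to handle interaction. Grouping the conditional probabilities of the messages by sender, the probability of a transcript $z$ given the attributes has the form $F_0(z)\prod_jF_j(z,a_j)$. Let $u_j,u_j'$ be the two conditional laws of $A_j$. Under the first distribution the transcript has law
\[
L(z)=F_0(z)\prod_j\langle u_j,F_j(z,\cdot)\rangle .
\]
Its law $L'$ under the second is obtained by replacing every $u_j$ by $u_j'$. Let $L^{(j)}$ be the law obtained by replacing only $u_j$. Then $L/L'=\prod_jL/L^{(j)}$ on their common support, so $\KL(L\|L')=\sum_j\KL(L\|L^{(j)})$. The $j$th term equals $\KL(u_jQ\|u_j'Q)$, where $Q$ is the channel from $A_j$ to the transcript with the other attributes drawn from their first laws. This channel is $\epsilon$-private, so each term is at most $256\eta^2/\sigma^2$.
\end{proof}

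\paragraph{The hard distributions.}
Let $d'=\lfloor d/2\rfloor-1\ge d/5$. Choose points $x_0,x_1$ and $x_{j,s}$, for $j\in[d']$ and $s\in\{\pm1\}$, that are shattered by $\HC$. Let $\mu$ be the following law of $(X,Y)$. The label is uniform. Given $Y$, with probability $1/2$ we set $X=x_Y$, and otherwise $X$ is uniform on the points $x_{j,s}$.

Put $w_a=2p$ for $a<k$ and $w_k=1-2p(k-1)\ge2p$. Under the reference distribution $\bP_0$, we have $(X,Y)\sim\mu$ and, independently, $A\sim w$.

Let $0<\eta\le1/10$. For $i\in[k-1]$ and $\theta\in\{\pm1\}^{d'}\cup\{0\}$, define
\[
\psi_\theta(x_y,y)=-1,\qquad\psi_\theta(x_{j,s},y)=1+(2y-1)s\theta_j .
\]
Put $c_i=1$, $c_k=-2p/w_k\in[-1,0)$, and $c_a=0$ otherwise. Under $\bP_{i,\theta}$, we have $(X,Y)\sim\mu$ and
\[
\bP_{i,\theta}(A=a\mid x,y)=w_a\big(1+\eta c_a\psi_\theta(x,y)\big).
\]
These probabilities sum to one. Since $|\psi_\theta|\le2$ they are at least $p$, and Lemma \ref{lem:kl} applies to $\bP_{i,\theta}$ and $\bP_0$ in either order. Since $\bE_\mu[\psi_\theta\mid Y]=0$, all of these distributions have $\P_{ya}=w_a/2\ge p$, and given $A=a$ the pair $(X,Y)$ has density $1+\eta c_a\psi_\theta$ with respect to $\mu$.

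For $\theta\ne0$, take $h\in\HC$ with $h(x_y)=y$ and $h(x_{j,s})=\bI\{s=\theta_j\}$. Then $\bE_\mu[h\psi_\theta\mid Y=1]=-\frac12+\frac14\cdot2=0$ and $\bE_\mu[h\psi_\theta\mid Y=0]=0$. So $\gamma_{1a}(h)=3/4$ and $\gamma_{0a}(h)=1/4$ in every group. Hence $\opt\le1/4$ under $\bP_{i,\theta}$ for $\theta\ne0$, and likewise under $\bP_0$.

\begin{lemma}\label{lem:few}
Fix a predictor $f$ allowed in the setting of Theorem \ref{thm:lower} under consideration, and let $25\beta\le\eta\le1/10$. Draw $\theta\in\{\pm1\}^{d'}$ and $i\in[k-1]$ uniformly and independently.
\begin{enumerate}
\item[(a)] $f$ does not succeed on both $\bP_0$ and $\bP_{1,0}$.
\item[(b)] $f$ succeeds on $\bP_{i,\theta}$ with probability at most $1/(k-1)+e^{-d'/32}$.
\item[(c)] If also $\eta\ge25\alpha/\kappa$, then $f$ succeeds on $\bP_{1,\theta}$ with probability at most $2e^{-d'/32}$.
\end{enumerate}
\end{lemma}
\begin{proof}
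Write $f(x,a)$ for the probability of predicting $1$ given $X=x$ and $A=a$, and set
\[
\ell_a=\frac{f(x_0,a)+1-f(x_1,a)}2,\qquad
\zeta_a=\frac1{d'}\sum_j\theta_j\big(f(x_{j,1},a)-f(x_{j,-1},a)\big)\in[-1,1].
\]
Thus $\ell_a$ is the error of group $a$ on the easy points, and it does not depend on $(i,\theta)$. By Hoeffding's inequality, $\zeta_a>1/4$ has probability at most $e^{-d'/32}$ for each fixed $a$.

Let $E_a=\bP(\hat Y\ne Y\mid A=a)-1/4$. Under $\mu$ the loss $|f(X,a)-Y|$ has mean $\ell_a/2+1/4$, and its product with $\psi_\theta$ has mean $-\ell_a/2+1/4-\zeta_a/4$. So $E_a=\ell_a/2$ under $\bP_0$, and under $\bP_{i,\theta}$,
\begin{equation}\label{eq:Ea}
E_a=\frac{\ell_a}2+\frac{\eta c_a}4(1-2\ell_a-\zeta_a).
\end{equation}
Labels are balanced within each group, so $E_a=(\gamma_{0a}+1-\gamma_{1a})/2-1/4$. Success therefore implies $|E_a-E_b|\le\beta$ for all $a,b$. When $\opt\le1/4$ it also implies $\sum_aw_aE_a\le\alpha$, and hence $E_a\le\alpha+\beta$ for all $a$.

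(a) Success on $\bP_0$ gives $\ell_1,\ell_k\le2(\alpha+\beta)\le1/8$ and $|\ell_1-\ell_k|/2\le\beta$. Under $\bP_{1,0}$ all $\zeta_a$ vanish, and \eqref{eq:Ea} gives $E_1-E_k\ge-\beta+3\eta/16>\beta$.

(b) Suppose that $f$ succeeds on $\bP_{i,\theta}$ and $\zeta_i\le1/4$. From $(1-\eta)\ell_i/2\le E_i\le\alpha+\beta$ we get $\ell_i\le1/8$. Hence $E_i\ge\ell_i/2+\eta/8>\ell_i/2+\beta$. Every $b\in[k-1]\setminus\{i\}$ then has $\ell_b/2=E_b\ge E_i-\beta>\ell_i/2$. So $i$ is the unique minimizer of $\ell$ on $[k-1]$, which can hold for at most one $i$.

(c) Let $a$ minimize $\ell$ over $[k]\setminus\{1\}$. This choice does not depend on $\theta$. We claim that
\begin{equation}\label{eq:aim}
\ell_1\ge(1-1/\kappa)\,\ell_a .
\end{equation}
For a general protocol this follows from Definition \ref{def:general}, because $1-1/\kappa=e^{-\epsilon}$. For randomized response, $\ell_b=\rho\varphi(b)+\bar\pi\sum_z\varphi(z)$, where $\varphi(z)\ge0$ is the error on the easy points when the report is $z$. So $a$ also minimizes $\varphi$ over $[k]\setminus\{1\}$, and
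\[
\ell_a\ge(\rho+(k-1)\bar\pi)\varphi(a)=\kappa\rho\,\varphi(a)\ge\kappa(\ell_a-\ell_1),
\]
which is \eqref{eq:aim}.

Suppose now that $f$ succeeds on $\bP_{1,\theta}$ and $\zeta_1,\zeta_a\le1/4$. Put $B=\frac{\eta|c_a|}4(1-2\ell_a-\zeta_a)\le\eta/2$. Since $c_a\le0$,
\[
\ell_a/2=E_a+B\le\alpha+\beta+B .
\]
Thus $\ell_a\le2\alpha+2\beta+\eta\le1/8$, and in turn $B\ge0$. By \eqref{eq:aim}, $(1-\eta)\ell_1\ge(1-\eta-1/\kappa)\ell_a$. Therefore
\begin{align*}
E_1-E_a&=\frac{(1-\eta)\ell_1-\ell_a}2+\frac\eta4(1-\zeta_1)+B\\
&\ge\frac\eta4(1-\zeta_1-2\ell_a)-\frac{\ell_a}{2\kappa}+B\\
&\ge\frac\eta8-\frac{\alpha+\beta}\kappa+\Big(1-\frac1\kappa\Big)B\ \ge\ \frac\eta8-\frac{2\eta}{25}\ >\ \frac\eta{25}\ \ge\ \beta .
\end{align*}
This contradicts success. So success requires $\zeta_1>1/4$ or $\zeta_a>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathcal I(\eta)=256N\eta^2/\sigma^2$. We use a standard consequence of data processing: if an event has probability at least $1/2$ under one law and at most $t$ under another, then their KL divergence is at least $\frac12\log(1/t)-\log2$.

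\emph{The second term.} Take $\eta=25\beta$. The event that the output succeeds on $\bP_0$ has probability at least $1-\delta$ when the data come from $\bP_0$. By Lemma \ref{lem:few}(a), it has probability at most $\delta$ when they come from $\bP_{1,0}$. Lemma \ref{lem:kl} gives
\begin{equation}\label{eq:conf}
\mathcal I(25\beta)\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta)\ge\log2 .
\end{equation}
Next draw $(i,\theta)$ uniformly, and compare two joint laws of $(i,\theta)$ and the output. In the first the data come from $\bP_{i,\theta}$, and in the second from $\bP_0$. Their divergence is at most $\mathcal I(\eta)$ by Lemma \ref{lem:kl}. Under the first law the output succeeds on $\bP_{i,\theta}$ with probability at least $1/2$. Under the second it is independent of $(i,\theta)$, so Lemma \ref{lem:few}(b) bounds this probability. Hence
\[
\mathcal I(25\beta)\ge\tfrac12\min\{\log(k-1),d'/32\}-\tfrac32\log2 .
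\]
Together with \eqref{eq:conf}, this gives $\mathcal I(25\beta)\gtrsim\min\{d,\log k\}+\log(1/\delta)$.

\emph{The third term.} Take $\eta=25\max\{\beta,\alpha/\kappa\}\le1/10$. The same comparison with $i=1$ and Lemma \ref{lem:few}(c) gives $\mathcal I(\eta)\ge d'/64-\frac32\log2$. Also $\mathcal I(\eta)\ge\log2$ by \eqref{eq:conf}. So $\mathcal I(\eta)\gtrsim d$.

\emph{The first term.} We reduce from ordinary agnostic learning. For $\alpha',\delta<1/64$, learning the class of all binary functions on $D$ points to excess error $\alpha'$ with confidence $1-\delta$ requires $\gtrsim(D+\log(1/\delta))/\alpha'^2$ examples \cite[Theorem 5.2]{AB}. The proof there averages over a prior, so it covers randomized learners.

Let $D=\lfloor d/2\rfloor$, and name $2D$ shattered points $x_{j,s}$. Given an example $(j,y)\in[D]\times\{0,1\}$, produce $(x_{j,1},y)$ or $(x_{j,-1},1-y)$ with equal probability. Draw $A\sim w$ independently and simulate the protocol. The resulting distribution has $\P_{ya}=w_a/2$. Every function of $X$ is fair on it, so $\opt$ is the Bayes error of the original problem. If the learner outputs $f$, then the randomized classifier
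\[
j\mapsto\tfrac12\sum_aw_a\big(f(x_{j,1},a)+1-f(x_{j,-1},a)\big)
\]
has error $\err(f)$ in the original problem. Rounding it at $1/2$ at most doubles its excess error. The cited bound with $\alpha'=2\alpha$ gives the first term.
\end{proof}

\subsection{Section \ref{sec:discussion}}

\begin{proof}[Proof of Proposition \ref{prop:blind}]
For the upper bound, run step 1 alone, using unary encoding in the case of general protocols. With a large constant times the stated number of examples, \eqref{eq:tau} holds for $\tau=\beta/400$, and $r\le\beta/250$. Lemma \ref{lem:step1}(i) gives the error bound. Lemma \ref{lem:step1}(ii) gives $\disc(\hat f)\le2(67\tau+8r)\le\beta$.

For the lower bound, a function of $X$ alone has $\ell_1=\ell_a$. So \eqref{eq:aim} holds with $1/\kappa$ replaced by $0$, and the proof of Lemma \ref{lem:few}(c) needs only $\eta\ge25\beta$. The third term of Theorem \ref{thm:lower} becomes $\sigma^2d/\beta^2$, and the other two terms are unchanged.
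\end{proof}

\end{document}
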